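# Monte Carlo Integration With Unnormalized Proposals

Claude

*Autonomous unpublished manuscript*

This article considers the maximum likelihood estimator of the baseline measure under Metropolis-Hastings sampling. The estimator makes no use of the normalizing constants of the proposal densities, and instead fits $n$ such constants from $n$ draws. We show that it is asymptotically normal and efficient for integrands with more than two moments. The assumptions are a geometrically ergodic reversible chain and boundedness, tail, and connectivity conditions on the proposals. If the accepted moves define a positive operator, its asymptotic variance is never greater than that of the ergodic average, even when the latter is given the constants. The ratio of the variances is then at most about one quarter if the autocorrelation time is large relative to the longest mean holding time. The constants in these bounds are sharp. All the conditions, including positivity, hold for every geometrically ergodic random walk sampler with normal proposals.

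**Key Words:** Biased sampling; Importance sampling; Matrix scaling; Metropolis-Hastings sampling; Semiparametric efficiency; Variance reduction.

## 1. INTRODUCTION

Let $q(x)$ be a nonnegative function on a state space $\mathcal X$, and let $p$ be the probability distribution with density proportional to $q$ with respect to a baseline measure $\mu$. The problem is to compute an expectation $E_p(\varphi)$. Given nonnegative functions $\rho(\cdot;x)$ with finite positive integrals $Z(x)=\int\rho(y;x)\,d\mu(y)$, step $t$ of the sampler is as follows:

- *Draw $y_t$ from the density $\rho(\cdot;x_{t-1})/Z(x_{t-1})$;*
- *move to $x_t=y_t$ with probability $\alpha(x_{t-1},y_t)$, and otherwise stay at $x_t=x_{t-1}$.*

The usual choice is
$$\alpha(x,y)=1\wedge\frac{q(y)\rho(x;y)}{q(x)\rho(y;x)}.\tag{1.1}$$
If $Z\equiv1$, then $p$ is stationary, and the crude Monte Carlo estimator is the average of $\varphi(x_1),\dots,\varphi(x_n)$.

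Following Kong et al. (2003), Tan (2006) regarded $\mu$ as an unknown parameter of this process. Its maximum likelihood estimator places masses $\hat\mu_i$ at the proposals $y_i$, where
$$\hat\mu_i=\Big\{\sum_{j=1}^n\frac{\rho(y_i;x_{j-1})}{\hat Z_j}\Big\}^{-1},\qquad \hat Z_j=\sum_{i=1}^n\rho(y_i;x_{j-1})\,\hat\mu_i.\tag{1.2}$$
The corresponding estimator of $E_p(\varphi)$ is
$$\hat E(\varphi)=\sum_{i=1}^n\varphi(y_i)q(y_i)\hat\mu_i\Big/\sum_{i=1}^nq(y_i)\hat\mu_i.\tag{1.3}$$
Tan did not pursue (1.2). He replaced every $\hat Z_j$ by its true value, one, and worked with the resulting closed form. For the independence sampler both versions reduce to importance sampling, which he proved to be at least as efficient as crude Monte Carlo.

We ask what happens if the substitution is not made. Can (1.3), which is told none of the constants $Z(x)$, still beat the ergodic average? The question matters for truncated or tilted proposals, which can be easy to simulate and hard to normalize. Even consistency is not evident, because each constant has one draw of its own, and the distributions being sampled are selected by the earlier draws.

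Under the conditions of Section 2, we show that (1.3) is asymptotically normal and efficient. Section 3 shows that the answer to the question is yes when the accepted moves define a positive operator, and can be no otherwise. In particular, Tan's comparison theorem extends to every geometrically ergodic normal random walk sampler, for integrands with more than two moments.

Equations (1.2) are due to Vardi (1985), and Gill, Vardi, and Wellner (1988) gave their theory for a fixed number of distributions. With one draw per distribution, they define the estimator of Efron and Petrosian (1999) for doubly truncated data, and also the potentials of empirical entropic optimal transport. For the latter problem, Rigollet and Stromme (2025) obtained root-$n$ rates, and González-Sanz and Hundrieser (2023) obtained limit laws. Both assume independent samples and a kernel bounded away from zero and infinity, and we borrow their idea of working in empirical $L^2$ norms. Papaspiliopoulos, Stumpf-Fétizon, and Weare (2026) proved consistency of a related linear estimator on increasingly dense grids.

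In the Markov chain literature, Rudolf and Sprungk (2020) and Schuster and Klebanov (2021) proved limit theorems for weighted proposals. Their weights require normalized densities, and they give no guarantee of improvement. Douc and Robert (2011) guarantee an improvement by spending further evaluations of $q$, which (1.3) does not need. We know of no earlier limit theorem or variance comparison for (1.3) under general Metropolis-Hastings sampling.

Proofs are given in the Appendix.

## 2. MAXIMUM LIKELIHOOD ESTIMATION

### 2.1 CONDITIONS

We take $\mathcal X$ to be a standard Borel space and $\mu$ to be $\sigma$-finite. Let $Q(x,dy)=\rho(y;x)\mu(dy)/Z(x)$ be the proposal kernel and $P$ the transition kernel of $(x_t)$. Let $a(x)=\int\alpha(x,y)Q(x,dy)$ be the probability of acceptance from $x$.

**Condition 1.** *For a probability distribution $\pi$ that is not a point mass, the measure $S(dx,dy)=\pi(dx)Q(x,dy)\alpha(x,y)$ is symmetric. The chain is geometrically ergodic, $x_0$ has distribution $\pi$, and $\omega=dp/d\pi$ exists and is bounded.*

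Under rule (1.1), $\pi$ has density proportional to $q(x)Z(x)$. Thus $\omega\propto1/Z$, and $\pi=p$ if the proposals are normalized. Condition 1 has three known consequences:

1. The norm $\tau$ of $P$ on the mean-zero functions in $L^2(\pi)$ is less than one (Roberts and Rosenthal 1997).
2. The total variation distance of $P^t(x,\cdot)$ from $\pi$, averaged over $x\sim\pi$, decays geometrically (Nummelin and Tuominen 1982).
3. For some $a_0>0$, $a(x)\ge a_0$ for $\pi$-almost all $x$ (Roberts and Tweedie 1996).

Each proposal $y_t$ has the distribution $\nu=\pi Q$, whose density we denote by $\bar\rho$. The symmetry of $S$ gives $\nu\ge a_0\pi$, so the weight $w=dp/d\nu$ is bounded. Regard $Q$ as an operator from $L^2(\nu)$ to $L^2(\pi)$, and let $\theta$ be its norm on mean-zero functions.

**Condition 2.** *There is $M\ge1$ such that, for $\pi$-almost all $x$, $\sup_y\rho(y;x)\le MZ(x)$ and $\rho(x;x)\ge Z(x)/M$.*

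**Condition 3.** *There are sets $\mathcal X_n$ such that $n\,\nu(\mathcal X_n^c)\to0$ and $\mu(\mathcal X_n)$ is bounded by a power of $\log n$.*

**Condition 4.** $\theta<1$.

Condition 3 holds if $\mu$ is finite, or if $\mu$ is Lebesgue measure on $\mathbb R^d$ and $\nu$ has an exponential moment. Condition 4 plays the role of Vardi's connectivity condition.

### 2.2 ASYMPTOTIC DISTRIBUTION

Let $T=Q^*Q$, a Markov operator on $L^2(\nu)$, and define
$$\mathcal I(h)=\iint\{h(y)-Qh(x)\}^2\,\pi(dx)Q(x,dy)=\nu\{h\,(I-T)h\}.$$
Write $\varphi^\dagger=\varphi-E_p(\varphi)$, $g=\varphi^\dagger w$, and $h_\varphi=\sum_{j\ge0}T^jg$, so that $(I-T)h_\varphi=g$.

**Theorem 1.** *Assume Conditions 1–4 and $E_p|\varphi|^{2+\delta}<\infty$ for some $\delta>0$. With probability tending to one, (1.2) has a positive solution that is unique up to a common factor. Moreover,*
$$\hat E(\varphi)-E_p(\varphi)=\frac1n\sum_{i=1}^n\{h_\varphi(y_i)-Qh_\varphi(x_{i-1})\}+o_p(n^{-1/2}),\tag{2.1}$$
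*and $n^{1/2}\{\hat E(\varphi)-E_p(\varphi)\}$ is asymptotically normal with mean zero and variance*
$$\sigma^2_{\rm ML}=\mathcal I(h_\varphi)=\sum_{j\ge0}\nu(g\,T^jg).$$
*In the model where $\mu$ varies while $q$, $\rho$, $\alpha$, and the law of $x_0$ are fixed, $\hat E(\varphi)$ is regular, and no regular estimator has smaller asymptotic variance.*

The sum in (2.1) is a martingale, and its variance depends on the sampler only through $\pi$ and $Q$. The term $j=0$ is the variance of importance sampling with independent draws from $\nu$. The remaining terms are nonnegative, and come from fitting the constants.

The main difficulty lies in the tails, where a proposal has few neighbors from which to estimate its mass. We prove that only a polylogarithmic number of masses are off by more than a constant factor. We then use the order in which the points were visited to show that these masses cannot be very large.

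## 3. COMPARISON WITH CRUDE MONTE CARLO

### 3.1 GENERAL ACCEPTANCE RULES

Our benchmark is the ergodic average
$$\sum_{t=1}^n\varphi(x_t)\omega(x_t)\Big/\sum_{t=1}^n\omega(x_t).\tag{3.1}$$
It is the crude Monte Carlo estimator when $\pi=p$. Under rule (1.1) with nonconstant $Z$, it is an oracle that knows $Z(x)$. Put $f=\varphi^\dagger\omega$ and $\sigma_0^2=\pi(f^2)$. The asymptotic variance of (3.1), multiplied by $n$, is
$$\sigma^2_{\rm MC}=2\pi\{f\,(I-P)^{-1}f\}-\sigma_0^2.$$

Let $J(x,dy)=\alpha(x,y)Q(x,dy)/a(x)$ be the kernel of the accepted moves. It is a self-adjoint contraction for the inner product $\langle u,h\rangle_a=\pi(auh)$. Let $\lambda$ be the smallest number in $[0,1]$ such that $J\ge-\lambda I$. Thus $\lambda=0$ means that $J$ is a positive operator.

**Lemma 1.** *Under Condition 1, $\mathcal I(h)\ge\langle h,(I-J^2)h\rangle_a$ for all $h\in L^2(\nu)$. If $\lambda<1$, then Condition 4 holds.*

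**Theorem 2.** *Assume Conditions 1–3, $\lambda<1$, and $E_p|\varphi|^{2+\delta}<\infty$ for some $\delta>0$. Then*
$$\sigma^2_{\rm ML}\le\frac{\sigma^2_{\rm MC}+\sigma_0^2}{2(1-\lambda)}\le\frac{\sigma^2_{\rm MC}}{(1-\lambda)^2},\tag{3.2}$$
$$\sigma^2_{\rm ML}\le\frac{\sigma^2_{\rm MC}+\sigma_0^2}{4}+\frac{\pi(f^2/a)}{2(1-\lambda)}.\tag{3.3}$$
*In particular, if $\lambda=0$, the estimator (1.3) has no greater asymptotic variance than (3.1).*

When $\lambda=0$ and $\sigma_0^2>0$, (3.3) gives
$$\frac{\sigma^2_{\rm ML}}{\sigma^2_{\rm MC}}\le\frac14+\frac{3}{4a_0}\,\frac{\sigma_0^2}{\sigma^2_{\rm MC}}.$$
The variance is therefore reduced by a factor of about four or more when the autocorrelation time $\sigma^2_{\rm MC}/\sigma_0^2$ is large relative to the holding time $1/a_0$.

For the independence sampler, $\lambda=0$, and (3.2) recovers the comparison of Tan (2006, theorem 3); see also Deligiannidis and Lee (2018). The representation of $\sigma^2_{\rm MC}$ through accepted moves, which we use in the proof, appears in that article and in Doucet et al. (2015).

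### 3.2 NORMAL RANDOM WALK SAMPLING

Let $\mu$ be Lebesgue measure on $\mathbb R^d$, let $\kappa$ be a normal density with mean zero, and consider
$$\rho(y;x)=\kappa(y-x)\,\zeta(y).\tag{3.4}$$
Here $\zeta\ge0$ is bounded, and both $\zeta$ and $Z$ are bounded away from zero on $\{q>0\}$. The choice $\zeta\equiv1$ is the ordinary random walk sampler. The indicator of a bounded convex body containing $\{q>0\}$ gives truncated proposals.

**Theorem 3.** *Suppose that the sampler defined by (1.1) and (3.4) is geometrically ergodic and starts in its stationary distribution. Then Conditions 1–4 hold and $\lambda=0$. Hence, if $E_p|\varphi|^{2+\delta}<\infty$ for some $\delta>0$, the estimator (1.3) is asymptotically normal and efficient, and*
$$\sigma^2_{\rm ML}\le\tfrac12(\sigma^2_{\rm MC}+\sigma_0^2)\le\sigma^2_{\rm MC}.$$

No smoothness or log-concavity of the target is assumed. The theorem covers, for example, the Laplace target with $\zeta\equiv1$, which is geometrically ergodic (Mengersen and Tweedie 1996). In that case the density of $(x_0,y_1)$ with respect to $\pi\otimes\nu$ is not even square integrable.

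### 3.3 ILLUSTRATION

First, let $p$ be uniform on two points, and let $Q$ propose the current point with probability $(1+t)/2$, where $|t|<1$. All proposals are accepted, $\lambda=\max(0,-t)$, and
$$\sigma^2_{\rm ML}=\frac{\sigma_0^2}{1-t^2},\qquad\sigma^2_{\rm MC}=\frac{1+t}{1-t}\,\sigma_0^2.$$
For $t\le0$, equality holds throughout (3.2) and (3.3). For $t<0$, the ergodic average is strictly better, so positivity cannot be dropped. As $t\to1$, the ratio tends to $1/4$, so that constant cannot be improved.

Second, consider the bivariate normal example of Tan (2006, sec. 3.3.1), where the proposal variance is $1.5^2$ times the target variance. Let $\varphi$ be the first coordinate. Here $T$ is a normal autoregression with coefficient $t=1/3.25$, and integration gives
$$\nu(g\,T^jg)=\frac{t^{j+1}}{\{1-t^{2j}(1-t)^2\}^2},\qquad\sigma^2_{\rm ML}\approx1.28.$$
At $n=500$, the asymptotic standard deviation is $0.051$. Tan's simulations give $0.122$ for crude Monte Carlo and $0.046$ for the substituted estimator. In this example, most of the gain does not depend on knowing the constants.

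## 4. SUMMARY

Under Conditions 1–4, the likelihood equations for Metropolis-Hastings sampling yield an efficient estimator without the normalizing constants of the proposals. If the accepted moves define a positive operator, it is at least as efficient as an ergodic average that is given those constants.

The comparison is per evaluation of $q$, and we make no claim about computing time. Equations (1.2) can be solved by alternating between them, at a cost of order $n^2$ per sweep, and Tan's closed form is the first half-sweep from $\hat Z_j=1$. We have not treated random walks with polynomially tailed increments on unbounded spaces, or the estimation of $\sigma^2_{\rm ML}$.

## APPENDIX

**Preliminaries for Theorem 1:** Multiplying $\rho(y;x)$ by a positive function of $x$ changes neither $Q$ nor the masses $\hat\mu_i$. We therefore keep $\alpha$ fixed and assume $Z\equiv1$. Put $k(x,y)=\rho(y;x)/\bar\rho(y)$ and $\rho_{ji}=\rho(y_i;x_{j-1})$. For any kernel $F$, write
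$$F_{ji}=F(x_{j-1},y_i),\qquad F_\pi(y)=\int F(x,y)\,\pi(dx),\qquad F_\nu(x)=\int F(x,y)\,\nu(dy).$$
For vectors, $\|u\|^2=n^{-1}\sum u_i^2$. The letter $C$ denotes constants. We write $X_n=\tilde O(c_n)$ if, for some $C$, $|X_n|\le c_n\log^Cn$ with probability tending to one. A bound of this form on $E|X_n|$ suffices, by Markov's inequality.

For $e\in L^2(\nu)$ and $t\ge1$, the conditional mean of $e(y_{i+t})$ given the first $i$ steps is $P^{t-1}Qe(x_i)$. Hence
$$|\operatorname{cov}\{e(y_i),e(y_{i+t})\}|\le\tau^{t-1}\nu(e^2).\tag{A.1}$$

The sequence $(x_{i-1},y_i)$ is absolutely regular at a geometric rate. Choose $m$ of order $\log n$ so that the coefficient at lag $m$ is at most $n^{-10}$. Call two indices *near* if they differ by less than $m$, and *far* otherwise. In an expectation over several indices, a pair $(x_{i-1},y_i)$ whose index is far from all the others can be made independent of them, at a total variation cost of $3n^{-10}$. The integrands to which we apply this are $O(n^4)$, so the errors are negligible and we omit them.

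Let $A\ge\max\{1,\mu(\mathcal X_n)\}$ be a power of $\log n$, and define
$$L=A\log^3n,\qquad D=\{y\in\mathcal X_n:n\bar\rho(y)\ge L\},\qquad\mathcal D=\{i:y_i\in D\}.$$
Then $n\nu(D^c)\le AL+o(1)$, so $|\mathcal D^c|=\tilde O(1)$.

**Lemma A.1.** *Let $F$, which may depend on $n$, satisfy $|F(x,y)|\le C\{1+k(x,y)1_D(y)\}$.*

*(a) $n^{-2}\sum_{j,i}F_{ji}^2=\tilde O(1)$.*

*(b) The vectors with entries $n^{-1}\sum_jF_{ji}-F_\pi(y_i)$ and $n^{-1}\sum_iF_{ji}-F_\nu(x_{j-1})$ have norms $\tilde O(n^{-1/2})$.*

*(c) If $F_\pi=F_\nu=0$, then $n^{-2}\sum_{j,i}F_{ji}=\tilde O(n^{-1})$.*

*(d) For $F=(k-1)1_D(y)$, the matrix $(F_{ji}/n)$ has spectral norm at most $\theta+o_p(1)$.*

**Proof of Lemma A.1:** Let $b=1+M1_D/\bar\rho$. Then
$$|F|\le Cb(y),\qquad\int F^2d\pi\le Cb(y),\qquad b\le Cn/L,\qquad\nu(b^t)\le CA(n/L)^{t-1}$$
for $t=1,2,3$. In particular, $EF_{ji}^2\le CA$ if $j$ and $i$ are far.

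(a) The far pairs contribute at most $CA$ to the expectation, and the near pairs at most $Cm\nu(b^2)/n$.

(b) Since $F_\pi$ is bounded, we may subtract it and assume $F_\pi=0$. Fix $i$. The part of $n^{-1}\sum_jF_{ji}$ with $j$ near $i$ has second moment at most $Cm^2\nu(b^2)/n^2$. For $j,l$ far from $i$, $E(F_{ji}F_{li})$ vanishes unless $j$ and $l$ are near, and is then at most $CA$. Thus the second moment of each entry is $\tilde O(n^{-1})$. The row means are handled in the same way.

(c) The near pairs contribute at most $Cm\nu(b)/n$ in $L^1$. For far pairs $(j,i)$ and $(j',i')$, $E(F_{ji}F_{j'i'})$ vanishes unless each of $j,i$ is near one of $j',i'$. There are at most $Cn^2m^2$ such quadruples, and each contributes at most $CA$.

(d) Let $\mathbf F$ be the matrix $(F_{ji}/n)$ with its near entries set to zero. This changes the spectral norm by $O(m/L)=o(1)$. Define
$$G(x,x')=\int F(x,y)F(x',y)\,\nu(dy),\qquad G_{jl}=G(x_{j-1},x_{l-1}),$$
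and note that $|G|\le Cn/L$. The $(j,l)$ entry of $\mathbf F\mathbf F^\top-(G_{jl}/n)$ is
$$n^{-2}\sum_{i\text{ far from }j,l}(F_{ji}F_{li}-G_{jl})+O\{m/(nL)\}.$$
Terms of this sum with far indices $i,i'$ are uncorrelated. Each has second moment at most $C\nu(b^2)$ if $j,l$ are far, and $C\nu(b^3)$ otherwise. The expected squared Frobenius norm of the difference is therefore at most
$$Cm\nu(b^2)/n+Cm^2\nu(b^3)/n^2+Cm^2/L^2=o(1).$$

The Gram matrix $(G_{jl}/n)$ has the same norm as the operator $n^{-1}\sum_jF(x_{j-1},\cdot)\otimes F(x_{j-1},\cdot)$ on $L^2(\nu)$. The mean of this operator has norm at most $\theta^2$, because $F$ maps $h$ to $Q(1_Dh)-\nu(1_Dh)$. Its variance in Hilbert-Schmidt norm is at most $Cmn^{-1}\int G(x,x)^2d\pi\le CmA/L=o(1)$. $\square$

**Existence of the solution:** Almost surely $\rho_{ii}>0$. Also $\rho_{i+1,i}>0$, because $\rho(y_i;x_i)$ equals either $\rho_{ii}$ or $\rho(x_i;x_i)$.

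Almost surely, $\nu\{\rho(\cdot;x_0)>0\}>0$ and $\pi\{\rho(y_n;\cdot)>0\}>0$. By mixing and the ergodic theorem, with probability tending to one there are $i>n/2$ and $j\le n/2$ such that $\rho_{1i}>0$ and $\rho_{jn}>0$. The matrix $(\rho_{ji})$ is then irreducible with positive diagonal, and hence fully indecomposable. Such a matrix can be made doubly stochastic by positive row and column factors, which are unique up to a scalar (Sinkhorn and Knopp 1967).

Equations (1.2) say exactly that
$$\gamma_{ji}=\rho_{ji}\hat\mu_i/\hat Z_j$$
is doubly stochastic, so they have a solution that is unique up to a common factor.

Put $V_i=n\bar\rho(y_i)\hat\mu_i$, $v_i=\log V_i$, and $z_j=\log\hat Z_j$, so that $\gamma_{ji}=n^{-1}k_{ji}e^{v_i-z_j}$. Let $\chi(t)=\max\{-1,\min(t,1)\}$, and choose the common factor so that $\sum_j\chi(z_j)=0$. Define
$$U_j=e^{-z_j}1\{|z_j|<1\},\qquad W_i=V_i\,1\{i\in\mathcal D,\ |v_i|<1\}.$$

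**Lemma A.2.** *(a) $\|U-1\|+\|W-1\|=\tilde O(n^{-1/2})$. In particular, $U$ and $W$ have $\tilde O(1)$ zero entries.*

*(b) With probability tending to one, $\max_iV_i\le\exp\{C(\log\log n)^3\}$.*

**Proof of Lemma A.2:** (a) Put $c_i=n^{-1}\sum_jk_{ji}$ and $r_j=n^{-1}\sum_{i\in\mathcal D}k_{ji}$, and let
$$\epsilon^2=\frac1n\sum_{i\in\mathcal D}(c_i-1)^2+\|r-1\|^2,\qquad s^2=\frac1n\sum_{i\in\mathcal D}\chi(v_i)^2+\frac1n\sum_j\chi(z_j)^2.$$
Lemma A.1(b) with $F=k1_D$, together with $\int Q(x,D^c)^2d\pi\le\nu(D^c)$, gives $\epsilon=\tilde O(n^{-1/2})$.

Write $d_{ji}=\chi(v_i)-\chi(z_j)$. This has the sign of $v_i-z_j$, and $|d_{ji}|\le|v_i-z_j|\wedge2$. Hence $(e^{v_i-z_j}-1)d_{ji}\ge d_{ji}^2/3$. Because $\gamma$ is doubly stochastic,
$$\begin{aligned}\frac1{3n^2}\sum_j\sum_{i\in\mathcal D}k_{ji}d_{ji}^2&\le\frac1n\sum_j\sum_{i\in\mathcal D}\Big(\gamma_{ji}-\frac{k_{ji}}n\Big)d_{ji}\\&\le\frac1n\sum_{i\in\mathcal D}(1-c_i)\chi(v_i)-\frac1n\sum_j(1-r_j)\chi(z_j)+\frac{|\mathcal D^c|}n\\&\le\epsilon s+|\mathcal D^c|/n.\end{aligned}$$

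Now expand $d_{ji}^2$ in $n^{-2}\sum_j\sum_{i\in\mathcal D}k_{ji}d_{ji}^2$. The two square terms sum to at least $s^2-\epsilon s$, since $|\chi|\le1$. In the cross term we may replace $k_{ji}$ by $k_{ji}-1$, since $\sum_j\chi(z_j)=0$. By Lemma A.1(d), its absolute value is at most $\{\theta+o_p(1)\}s^2$. Therefore
$$\{1-\theta-o_p(1)\}s^2\le4\epsilon s+3|\mathcal D^c|/n,$$
and $s^2=\tilde O(n^{-1})$. Finally, $\|U-1\|^2+\|W-1\|^2\le Cs^2+|\mathcal D^c|/n$.

(b) All assertions in this part hold with probability tending to one. All the $y_i$ lie in $\mathcal X_n$. By (a), there is a power $N$ of $\log n$ that bounds the number of *bad* rows, those with $|z_j|\ge1$. Also $\max_jr_j\le1+n^{1/2}\epsilon=\tilde O(1)$.

*Step 1: proposals with many neighbors.* Fix $i$ and consider the indices $j\ne i$ that are congruent to $i$ modulo $m$. There are at least $n/(2m)$ of them. Up to a total variation error $n^{-9}$, the corresponding $x_{j-1}$ are independent draws from $\pi$, independent of $y_i$. The terms $\rho_{ji}$ lie in $[0,M]$. By Chernoff's bound, given $y_i\in D$,
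$$\sum_j\rho_{ji}\ge n\bar\rho(y_i)/(4m)$$
fails with probability at most $\exp\{-L/(16mM)\}=o(1/n)$. So this inequality holds for all $i\in\mathcal D$.

Put $L'=\max(L,8mMN)$ and $\mathcal T=\{i:y_i\notin\mathcal X_n\text{ or }n\bar\rho(y_i)<L'\}$. For $i\notin\mathcal T$, the rows that are not bad contribute at least $n\bar\rho(y_i)/(8m)$ to the last sum. By (1.2),
$$V_i\le8em\quad\text{and}\quad\hat\mu_i\le e\qquad(i\notin\mathcal T).\tag{A.2}$$
For $i\in\mathcal T$ we have $V_i\le L'\hat\mu_i$. It remains to bound $\max_i\hat\mu_i$.

*Step 2: the other proposals come in short runs.* The probability $\epsilon'$ that a given index belongs to $\mathcal T$ is $\tilde O(n^{-1})$. Thus $|\mathcal T|=\tilde O(1)$ and $n\notin\mathcal T$. By (A.1), the expected number of $i$ such that both $i$ and $i+\ell$ belong to $\mathcal T$ is at most $n(\epsilon'^2+\tau^{\ell-1}\epsilon')$. This tends to zero for $\ell=\lceil C\log\log n\rceil$ with $C$ large. So every run of consecutive indices in $\mathcal T$ has length at most $\ell$.

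*Step 3: a large mass is close to the states before and after it.* Put $\eta=1/(NA\log n)$, $\rho^-=\rho\,1\{\rho<\eta\}$, and $\Lambda_i(y)=\sum_{j\le i}\rho^-(y;x_{j-1})$. The function $\Lambda_i$ is determined before $y_i$ is drawn. Hence the expected number of $i$ with $y_i\in\mathcal X_n$, $\rho_{ii}<\eta$, and $\Lambda_i(y_i)\le2N\eta$ equals
$$E\int_{\mathcal X_n}\sum_i\rho^-(y;x_{i-1})\,1\{\Lambda_i(y)\le2N\eta\}\,d\mu(y)\le2N\eta A=o(1).$$
So $\rho_{ii}<\eta$ implies $\Lambda_i(y_i)>2N\eta$. The bad rows contribute at most $N\eta$ to $\Lambda_i(y_i)$, and (1.2) then gives $\hat\mu_i\le e/(N\eta)$. By Condition 2, for large $n$,
$$\hat\mu_i>e/(N\eta)\quad\text{implies}\quad\rho(y_i;x_{i-1})\ge\eta\ \text{ and }\ \rho(y_i;x_i)\ge\eta.\tag{A.3}$$

*Step 4: counting.* Choose a power $R$ of $\log n$ such that $R\ge\max\{e,\,e/(N\eta)\}$ and
$$\frac{M|\mathcal T|+8em\max_jr_j}{\eta R}\le\frac1{4\ell}.$$
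Let $B(t)=\{i:\hat\mu_i>t\}$, and take $t\ge R$. By (A.2), $B(t)\subset\mathcal T$. By Step 2, the set $B^+=B(t)\cup\{B(t)+1\}$ lies in $\{1,\dots,n\}$ and has at least $(1+1/\ell)|B(t)|$ elements.

For $j\in B^+$, (A.3) gives $\hat Z_j\ge\eta t$. Treating $i\in\mathcal T$ and $i\notin\mathcal T$ separately, we obtain
$$\sum_{i\notin B(t/R)}\gamma_{ji}\le\frac{M|\mathcal T|\,t/R+8em\,r_j}{\eta t}\le\frac1{4\ell}.$$
All row and column sums of $\gamma$ equal one, so
$$|B(t/R)|\ge\Big(1-\frac1{4\ell}\Big)|B^+|\ge\Big(1+\frac1{2\ell}\Big)|B(t)|.$$
If $B(R^{u+1})$ is nonempty for an integer $u\ge1$, iteration gives $\{1+1/(2\ell)\}^u\le|B(R)|\le|\mathcal T|$. Thus $u\le3\ell\log|\mathcal T|$. Each of $\ell$, $\log R$, and $\log(1+|\mathcal T|)$ is $O(\log\log n)$, and (b) follows. $\square$

**Proof of Theorem 1:** For $h\in L^2(\nu)$, let $\psi(x,y)=h(y)-Qh(x)$ and $\Delta_n(h)=n^{-1}\sum_i\psi_{ii}$. This is an average of martingale differences, with variance $\mathcal I(h)/n\le\nu(h^2)/n$. Double stochasticity gives the exact identity
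$$\Delta_n(h)=\frac1n\sum_{j,i}\gamma_{ji}\psi_{ji},\tag{A.4}$$
which is in the spirit of van der Laan (1995).

First suppose that $|h|\le H$, where $h$ and $H$ may depend on $n$. Put $F=k\psi1_D(y)$. In (A.4), delete the rows with $U_j=0$ and the columns with $W_i=0$. There are $\tilde O(1)$ of them, each of mass one, so
$$\Delta_n(h)=n^{-2}\sum_{j,i}F_{ji}U_jW_i+\tilde O(H/n).$$
We have $F_\pi=1_D(I-T)h$ and $|F_\nu(x)|\le2HQ(x,D^c)$. Consequently $\pi|F_\nu|=\tilde O(H/n)$.

The kernel $F^\circ=F-F_\pi-F_\nu+\pi(F_\nu)$ has both marginal means zero, and Lemma A.1 applies to $F^\circ/H$. Expand
$$U_jW_i=1+(U_j-1)+(W_i-1)+(U_j-1)(W_i-1).$$
Apply part (c) of that lemma to the first term, part (b) to the next two, and part (a) to the last. With Lemma A.2(a) and the Cauchy-Schwarz inequality, this gives $n^{-2}\sum F^\circ_{ji}U_jW_i=\tilde O(H/n)$.

Since $U$ and $W$ are bounded, the terms $F_\nu$ and $\pi(F_\nu)$ also contribute $\tilde O(H/n)$. The term $F_\pi$ contributes $\bar U\,n^{-1}\sum_i(I-T)h(y_i)W_i$, where $\bar U=n^{-1}\sum_jU_j=1+\tilde O(n^{-1/2})$. Because $\Delta_n(h)=O_p(Hn^{-1/2})$, we conclude that
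$$\frac1n\sum_i(I-T)h(y_i)\,W_i=\Delta_n(h)+\tilde O(H/n).\tag{A.5}$$

Now $g\in L^{2+\delta}(\nu)$, because $w$ is bounded. The operator $h\mapsto T^jh-\nu(h)$ has norm at most $\theta^{2j}$ on $L^2$ and at most 2 on $L^\infty$. Riesz-Thorin interpolation therefore gives $h_\varphi\in L^{2+\delta}(\nu)$.

Take $H=n^{1/(2+\delta)}$ and $h=h_\varphi1\{|h_\varphi|\le H\}$. Then $\nu\{(h_\varphi-h)^2\}\le CH^{-\delta}$. The function $e_n=(I-T)(h_\varphi-h)$ has mean zero and satisfies the same bound. By (A.1), Lemma A.2(a), and the Cauchy-Schwarz inequality,
$$\frac1n\sum_ie_n(y_i)W_i=\tilde O(H^{-\delta/2}n^{-1/2}).$$
The same bound holds for $\Delta_n(h_\varphi-h)$. Next, $\max_i|g(y_i)|=O_p(H)$, so Lemma A.2 gives
$$\frac1n\sum_i|g(y_i)|\,|V_i-W_i|=\tilde O\big[Hn^{-1}\exp\{C(\log\log n)^3\}\big].$$
These errors and the error in (A.5) are all $o_p(n^{-1/2})$. Hence
$$\frac1n\sum_ig(y_i)V_i=\Delta_n(h_\varphi)+o_p(n^{-1/2}).$$

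Lemma A.2 also gives $n^{-1}\sum_i|V_i-1|=o_p(1)$, so that $n^{-1}\sum_iw(y_i)V_i\to1$ in probability. Since
$$\hat E(\varphi)-E_p(\varphi)=\sum_ig(y_i)V_i\Big/\sum_iw(y_i)V_i,$$
(2.1) follows. Asymptotic normality follows from the central limit theorem for stationary ergodic martingale differences (Billingsley 1961).

For efficiency, replace $d\mu$ by $e^{\varepsilon h}d\mu$, with $h$ bounded and $\varepsilon=n^{-1/2}$. The log likelihood ratio is
$$\sum_i\{\varepsilon h(y_i)-\log Qe^{\varepsilon h}(x_{i-1})\}=n^{1/2}\Delta_n(h)-\tfrac12\mathcal I(h)+o_p(1).$$
The derivative of $E_p(\varphi)$ at $\varepsilon=0$ is $\nu(gh)=\nu\{h_\varphi(I-T)h\}$. This is the inner product of $h_\varphi$ and $h$ associated with $\mathcal I$, for which bounded functions are dense. By the convolution theorem (van der Vaart and Wellner 1996, sec. 3.11), the variance bound for regular estimators is $\mathcal I(h_\varphi)$. Expansion (2.1) and Le Cam's third lemma show that $\hat E(\varphi)$ is regular. $\square$

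**Proof of Lemma 1 and Theorem 2:** Let $h\in L^2(\nu)\subset L^2(\pi)$ and $u=Qh$. Both marginals of $S$ equal $a\pi$, and $\alpha\le1$. Thus
$$\mathcal I(h)\ge\iint\{h(y)-u(x)\}^2dS=\langle h,h\rangle_a-2\langle u,Jh\rangle_a+\langle u,u\rangle_a\ge\langle h,(I-J^2)h\rangle_a.$$
Since $I-P=a(I-J)$, it follows that
$$\mathcal I(h)\ge(1-\lambda)\,\pi\{h(I-P)h\}\ge(1-\lambda)(1-\tau)\operatorname{var}_\pi(h).$$
Moreover,
$$a_0\operatorname{var}_\pi(u)\le\iint\{u(x)-\pi(h)\}^2dS\le2\mathcal I(h)+2\operatorname{var}_\pi(h).$$
If $\lambda<1$, then $\operatorname{var}_\nu(h)=\mathcal I(h)+\operatorname{var}_\pi(u)\le C\mathcal I(h)$, which is equivalent to $\theta<1$. This proves the lemma.

For the theorem, let $\hat f=(I-P)^{-1}f$. Then
$$f/a=(I-J)\hat f,\qquad\langle\hat f,(I-J)\hat f\rangle_a=\tfrac12(\sigma^2_{\rm MC}+\sigma_0^2).$$
Also $\sigma^2_{\rm ML}=\nu(gh_\varphi)=\pi(fh_\varphi)=\langle(I-J)\hat f,h_\varphi\rangle_a$. By the Cauchy-Schwarz inequality and the lemma,
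$$\sigma^4_{\rm ML}\le\langle\hat f,(I-J)(I+J)^{-1}\hat f\rangle_a\,\langle h_\varphi,(I-J^2)h_\varphi\rangle_a\le\langle\hat f,(I-J)(I+J)^{-1}\hat f\rangle_a\,\sigma^2_{\rm ML}.$$
For $t$ in the spectrum of $J$, which lies in $[-\lambda,1]$,
$$\frac{1-t}{1+t}\le\frac{1-t}{1-\lambda},\qquad\frac{1-t}{1+t}=\frac{1-t}2+\frac{(1-t)^2}{2(1+t)}\le\frac{1-t}2+\frac{(1-t)^2}{2(1-\lambda)}.$$
The spectral theorem now gives the first inequality in (3.2), and (3.3).

Finally, $\pi(hPh)=\pi\{(1-a)h^2\}+\langle h,Jh\rangle_a\ge-\lambda\pi(h^2)$. Hence $\sigma^2_{\rm MC}\ge\sigma_0^2(1-\lambda)/(1+\lambda)$, which gives the second inequality in (3.2). $\square$

**Proof of Theorem 3:** Under (1.1), $\pi$ has density proportional to $qZ$, and $S$ has density proportional to
$$\kappa(y-x)\min\{q(x)\zeta(y),\,q(y)\zeta(x)\}.$$
Conditions 1 and 2 follow from the assumptions on $\zeta$ and $Z$.

Positivity follows by the argument of Baxendale (2005, lemma 3.1). Write $\kappa=\kappa_1*\kappa_1$ with $\kappa_1$ a centered normal density. For bounded $h$, $\langle h,Jh\rangle_a$ is a positive multiple of
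$$\int_0^\infty\!\!\int\Big[\int h(x)\zeta(x)1\{q(x)>t\zeta(x)\}\,\kappa_1(x-z)\,dx\Big]^2dz\,dt\ge0.$$
Thus $\lambda=0$, and Lemma 1 gives Condition 4.

For Condition 3, we show that $\pi$ has an exponential moment, as is known for random-walk-type chains (Jarner and Tweedie 2003). Let $h(x)=\exp\{\varepsilon(|x|\wedge R)\}$. We have $|h(y)-h(x)|\le h(x)(e^{\varepsilon|y-x|}-1)$ and $Q(x,dy)\le C\kappa(y-x)\,dy$. For small $\varepsilon>0$ and all $R$, therefore,
$$(1-\tau)\operatorname{var}_\pi(h)\le\tfrac12\iint\{h(y)-h(x)\}^2dS\le\tfrac12(1-\tau)\pi(h^2).$$
So $\pi(h^2)\le2\pi(h)^2$. Choose $R_0$ with $\pi(|x|>R_0)\le1/8$. Then
$$\pi(h)\le e^{\varepsilon R_0}+\{\pi(h^2)/8\}^{1/2}\le e^{\varepsilon R_0}+\pi(h)/2.$$
Letting $R\to\infty$ shows that $\pi$, and hence $\nu$, has an exponential moment. Condition 3 holds with $\mathcal X_n$ a ball of radius $C\log n$. Theorems 1 and 2 complete the proof. $\square$
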